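# A Short Proof and a Correction for Last-iterate Convergence of Heterogeneous Learning in Time-Varying Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent paper [1] studies Mirror Descent with step sizes $1/\lambda_t$ against a best-responding opponent. Its main theorem asserts that the semi-duality gap $g_t$ is $o(\lambda_t/t)$ in every decomposable time-varying zero-sum game. **That theorem is false as stated, so it cannot be proved at full strength:** in a $2\times2$ game satisfying all its hypotheses, $g_t$ does not even tend to zero. We give a short proof of a corrected theorem. Under the original hypotheses, $\sum_t g_t/\lambda_t<\infty$, and the asserted rate holds outside a set of rounds of density zero. This is the strongest possible asymptotic conclusion, since every bounded nonnegative sequence with this summability property is eventually the gap sequence of a decomposable game. For periodic and convergent perturbed games with the polynomial step sizes of [1], we prove the asserted rate with no exceptional rounds. Both positive results come from one inequality, used with two comparison points.

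## KEYWORDS

Mirror Descent, Best response, Last-iterate convergence, Time-varying games, Counterexamples

## 1 INTRODUCTION

Regularized learning in a zero-sum game can cycle even when its averages converge [12]. If the payoffs change over time, optimistic methods can fail as well [8]. The authors of [1] propose to avoid these failures by letting the players learn differently: one runs Mirror Descent (MD) and the other best responds. Their *decomposable* games allow the payoff matrix to vary arbitrarily within a bounded set, provided that, up to a vanishing perturbation, its Nash policy sets approach a common point.

Let $g_t$ be the excess of the MD player's worst-case loss over the value of the game in round $t$. Theorem 2 of [1] claims that

$$g_t=o(\lambda_t/t). \tag{R}$$

The argument there establishes $\sum_t g_t/\lambda_t<\infty$ and infers (R) in its last line. However, the terms of a convergent nonnegative series need not be $o(1/t)$. This leaves the following question.

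**When does (R) hold, and how little is needed to prove it?**

**Contributions.**

- **A shorter proof under the original hypotheses.** Summability follows from one substitution in a telescoping inequality (Theorem 2(a)). It gives (R) on a set of rounds of density one (Corollary 3).
- **The full rate in both motivating classes.** A second substitution in the same inequality gives (R) for perturbed periodic games with regular step sizes (Theorem 2(b)). This proves Corollaries 4 and 5 of [1] for their entire range of exponents. In [1] they rest on the invalid inference.
- **Counterexamples and a converse.** Two explicit $2\times 2$ examples refute (R). Theorem 6 shows that the original hypotheses say nothing about the tail of the gap sequence beyond boundedness and summability.

All proofs are self-contained.

### 1.1 Comparison with Related Work

**Heterogeneous Learning.** A best response supplies a subgradient of the worst-case loss. This observation also underlies exploitability descent [11], and it lets us use the standard analysis of MD [2, 4]. For a fixed convex function, the telescoping argument in Theorem 2(a) is classical; see, for example, Doan et al. [5]. The passage from summability to a rate along a set of density one is due to Šalát and Toma [15].

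**Time-Varying Games.** Feng et al. [8] and Duvocelle et al. [6] treat players who use the same type of algorithm. The closest work is [1], from which we take the dynamics, the class of games and the step-size assumption. We know of no other proof or correction of its main theorem.

**Last Iterates in Convex Optimization.** Theorem 2(b) adapts the method of Shamir and Zhang [16], who compare with an earlier iterate and then recurse on suffix averages. Its use for errors weighted by step sizes appears in [9, 14], and a version for MD appears in [7]. Grouping rounds into periods is standard for incremental subgradient methods [13], whose last iterates are studied in [10]. We claim no novelty for these techniques.

## 2 PRELIMINARIES

**Notations.** We write $\Delta_n$ for the probability simplex in $\mathbb R^n$, $\|\cdot\|$ for the Euclidean norm, and $\|C\|_1=\max_j\sum_i|c_{ij}|$. For $x\in\Delta_n$ and $y\in\Delta_m$, both $\|Cy\|$ and $|x^\top Cy|$ are at most $\|C\|_1$.

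### 2.1 Time-Varying Zero-Sum Games

A time-varying game is a sequence of loss matrices $C_t\in\mathbb R^{n\times m}$ for the row player. For a matrix $C$, put

$$V_C(x)=\max_{y\in\Delta_m}x^\top Cy,\qquad v_C^*=\min_{x\in\Delta_n}V_C(x),\qquad G_C(x)=V_C(x)-v_C^*.$$

The maximizers in the first expression form the best-response set $\mathrm{BR}(x;C)$. The function $G_C\ge0$ is the *semi-duality gap*, and its zeros form the Nash policy set $\mathcal X_C^*$.

If $y\in\mathrm{BR}(x;C)$, then $V_C(x)=x^\top Cy$, while $V_C(u)\ge u^\top Cy$ for every $u\in\Delta_n$. Hence

$$G_C(x)\le G_C(u)+\langle Cy,x-u\rangle. \tag{1}$$

Replacing $C$ by another matrix $A$ changes every payoff, and therefore each of $V_C(u)$ and $v_C^*$, by at most $\|C-A\|_1$. Together with (1), this gives

$$G_C(x)\le G_A(u)+\|C\|_1\|x-u\|+2\|C-A\|_1. \tag{2}$$

### 2.2 Mirror Descent

As in the analysis of [1], let $\psi$ be differentiable and $\rho$-strongly convex on $\Delta_n$, with $\rho>0$. Its Bregman divergence satisfies

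$$D(u,x):=\psi(u)-\psi(x)-\langle\nabla\psi(x),u-x\rangle\ \ge\ \tfrac\rho2\|u-x\|^2.$$

The choice $\psi(x)=\frac12\|x\|^2$ gives projected gradient descent (PGD). We use differentiability only at the iterates, so Hedge, where $\psi$ is the negative entropy and the initial strategy has full support, is also covered.

The following standard estimate is proved in the appendix.

**LEMMA 1.** *Let $\eta>0$, and let $x'$ minimize $\eta\langle w,z\rangle+D(z,x)$ over $z\in\Delta_n$. Then $\|x'-x\|\le\eta\|w\|/\rho$, and for every $u\in\Delta_n$,*

$$\eta\langle w,x-u\rangle\le D(u,x)-D(u,x')+\eta^2\|w\|^2/\rho.$$

## 3 SETUP AND ALGORITHM

Write $\eta_t=1/\lambda_t>0$. Starting from $x_0\in\Delta_n$, the players follow

$$y_t\in\mathrm{BR}(x_t;C_t),\qquad x_{t+1}=\arg\min_{z\in\Delta_n}\big\{\eta_t\langle C_ty_t,z\rangle+D(z,x_t)\big\}. \tag{MD-BR}$$

We abbreviate $G_t=G_{C_t}$ and $g_t=G_t(x_t)$. In the notation of [1], $g_t=V_t(x_t)-v_t^*$.

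The game is **decomposable** if $C_t=A_t+\mathcal E_t$, where $(A_t)$ is bounded and, for some $x^*\in\Delta_n$ and $\varepsilon,q>0$,

$$\|\mathcal E_t\|_1=O(t^{-\varepsilon}),\qquad \operatorname{dist}(x^*,\mathcal X^*_{A_t})=O(t^{-q}).$$

For such a game, set

$$L=\sup_t\|C_t\|_1,\qquad r=\min\{\varepsilon,q\},\qquad e_t=\eta_t(\eta_t+t^{-r})\quad(t\ge1).$$

**EXAMPLE 1 (PERIODIC GAMES).** Take $\mathcal E_t=0$ and a periodic sequence $(A_t)$ with a common Nash policy. Any $\varepsilon,q>0$ are admissible.

**EXAMPLE 2 (CONVERGENT PERTURBED GAMES).** Take $A_t=A$ for all $t$ and $\|\mathcal E_t\|_1=O(t^{-\varepsilon})$. Any $q>0$ is admissible.

The first assumption below is exactly that of [1]. The second is needed only to remove exceptional rounds.

**ASSUMPTION 1.** *The game is decomposable, $\sum_t\eta_t=\infty$, and $\sum_t e_t<\infty$.*

**ASSUMPTION 2.** *(i) The sequence $(A_t)$ is periodic, possibly constant. (ii) The step sizes $\eta_t$ are eventually nonincreasing, and $e_t=o(1/(t\log t))$.*

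**REMARK 1.** The schedules proposed in [1] are $\lambda_t=t^p$ for $t\ge1$, with $\max\{1/2,1-r\}<p\le1$. For these, $e_t=t^{-2p}+t^{-p-r}$, where $2p>1$ and $p+r>1$. They therefore meet the step-size conditions of both assumptions.

## 4 CONVERGENCE ANALYSIS

### 4.1 Convergence in Time-Varying Zero-Sum Games

**THEOREM 2.** *Let $(x_t)$ follow (MD-BR) under Assumption 1.*

*(a) We have $\sum_t g_t/\lambda_t<\infty$.*

*(b) If Assumption 2 also holds, then $g_t=o(\lambda_t/t)$.*

**PROOF OF THEOREM 2.** Multiply (1) at round $t$ by $\eta_t$, apply Lemma 1 with $w=C_ty_t$, and sum. The divergences telescope, so for all $s<T$ and $u\in\Delta_n$,

$$\sum_{t=s}^{T-1}\eta_tg_t\ \le\ D(u,x_s)+\sum_{t=s}^{T-1}\Big(\eta_tG_t(u)+\frac{L^2\eta_t^2}{\rho}\Big). \tag{3}$$

*(a) Take $u=x^*$ and $s=0$.* Compare $x^*$ with its nearest point in $\mathcal X^*_{A_t}$. By (2), $G_t(x^*)=O(t^{-r})$. The summands on the right of (3) are thus $O(e_t)$, which is summable.

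*(b) Take $u=x_s$,* so that the divergence term vanishes. Let $P$ be the period of $(A_t)$, and put

$$b_k=\sum_{t=kP}^{kP+P-1}\eta_tg_t.$$

Let $s=kP$ with $k$ large. For $t\ge s$, let $t'\in[s,s+P)$ be congruent to $t$ modulo $P$. Since $A_t=A_{t'}$, we have $\|C_t-C_{t'}\|_1=O(s^{-r})$. By Lemma 1, $\|x_s-x_{t'}\|\le PL\eta_s/\rho$. Thus (2) gives

$$G_t(x_s)\le g_{t'}+O(\eta_s+s^{-r}),$$

with a constant independent of $s$ and $t$. As $\eta_t\le\eta_{t'}\le\eta_s$, the $t$-th summand on the right of (3) is at most $\eta_{t'}g_{t'}+O(e_s)$. For $N\ge k$ and $T=(N+1)P$, inequality (3) therefore yields

$$\mu_k:=\frac{b_k+\dots+b_N}{N-k+1}\le b_k+Ke_{kP},$$

where $K$ does not depend on $k$ or $N$. For $k<N$, it follows that

$$\mu_{k+1}-\mu_k=\frac{\mu_k-b_k}{N-k}\le\frac{Ke_{kP}}{N-k}.$$

Sum this from $k=h:=\lceil N/2\rceil$ to $N-1$. Since $\mu_N=b_N$,

$$b_N\le\frac2N\sum_{k\ge h}b_k+K(1+\log N)\max_{h\le k<N}e_{kP}.$$

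The first term is $o(1/N)$ by (a), and the second is $o(1/N)$ by Assumption 2(ii). Hence $\eta_tg_t\le b_{\lfloor t/P\rfloor}=o(1/t)$. $\square$

Part (a) is the conclusion that the argument in [1] actually reaches. That argument expands $\langle C_ty_t,x^*-x_t\rangle$ using equilibria of both $C_t$ and $A_t$, together with best responses to them, and then invokes a convergence lemma for three sequences. Working with the gap function removes both the expansion and the lemma. Part (b) supplies the step that is missing from [1].

**COROLLARY 3.** *Under Assumption 1 alone, there is a set $S$ of positive integers with $\sum_{t\in S}1/t<\infty$, and hence of density zero, such that $g_t=o(\lambda_t/t)$ as $t\to\infty$ outside $S$.*

This is a general fact about convergent series, proved in the appendix.

**COROLLARY 4.** *Let $C_t=A_t+\mathcal E_t$, where $(A_t)$ is periodic with a common Nash policy and $\|\mathcal E_t\|_1=O(t^{-\varepsilon})$. Let $\lambda_t=t^p$ for $t\ge1$, with $\max\{1/2,1-\varepsilon\}<p\le1$. Then both $g_t$ and $G_{A_t}(x_t)$ are $o(t^{p-1})$.*

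**PROOF.** Take $q=\varepsilon$. Remark 1 and Theorem 2(b) give the claim for $g_t$. By (2), $G_{A_t}(x_t)\le g_t+2\|\mathcal E_t\|_1$, and $t^{-\varepsilon}=o(t^{p-1})$. $\square$

Example 1 with $\varepsilon=1$ gives Corollary 4 of [1]. Example 2 gives both assertions of Corollary 5 of [1].

### 4.2 Asymptotic Zero-Sum Games

Theorem 7 of [1] claims (R) when the opponent best responds to a nearby matrix $B_t$. It contains the case $B_t=C_t$, so it is also false. The same correction applies.

**THEOREM 5.** *In (MD-BR), let $y_t\in\mathrm{BR}(x_t;B_t)$ instead, and put $\beta_t=\|C_t-B_t\|_1$. If $\sum_t\eta_t\beta_t<\infty$, then Theorem 2(a) and Corollary 3 remain valid. If in addition $\eta_t\beta_t=o(1/(t\log t))$, then so does Theorem 2(b).*

## 5 COUNTEREXAMPLES

The first two examples use PGD and satisfy Assumption 1 with $\mathcal E_t=0$ and $r=1$. Each satisfies one part of Assumption 2, so neither part can simply be deleted.

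### 5.1 Non-convergence with a Fixed Nash Policy

Let $x_0=(1,0)$, $\lambda_t=t+1$, and

$$C_t=c_t\begin{pmatrix}1&1\\0&0\end{pmatrix},\qquad c_t=\begin{cases}1&\text{if }t+1\in\{4,8,16,\dots\},\\ 1/(t+2)&\text{otherwise.}\end{cases}$$

The matrices are bounded and each has the unique Nash policy $(0,1)$, so the game is decomposable. Here (R) asserts that $g_t\to0$.

Write $x_t=(z_t,1-z_t)$. Whatever the opponent plays, $C_ty_t=(c_t,0)$. Therefore

$$g_t=c_tz_t,\qquad z_{t+1}=\max\{0,\ z_t-\eta_tc_t/2\}.$$

Since

$$\sum_t\eta_tc_t\le\sum_{k\ge2}2^{-k}+\sum_{t\ge0}\frac1{(t+1)(t+2)}=\frac32,$$

we have $z_t\ge1/4$ for all $t$. Thus $g_t\ge1/4$ whenever $t+1\in\{4,8,16,\dots\}$, contradicting Theorem 2 of [1].

### 5.2 Failure of the Rate in a Time-Invariant Game

Consider matching pennies, with the opponent always choosing a pure best response:

$$C_t=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad \eta_t=\begin{cases}2^{-k}&\text{if }t\in\{4^k,4^k+1\},\ k\ge1,\\ 1/(t+2)&\text{otherwise.}\end{cases}$$

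Write $x_t=(\frac12+z_t,\frac12-z_t)$, so that $g_t=2|z_t|$. The update subtracts $\eta_t$ from a positive $z_t$, adds it to a negative one, and does one of the two at zero. No projection occurs because $\eta_t\le1/2$. Hence

$$g_t+g_{t+1}\ge2|z_{t+1}-z_t|=2\eta_t.$$

For each $k\ge1$, some $t\in\{4^k,4^k+1\}$ therefore has $g_t\ge2^{-k}$. At that round $tg_t/\lambda_t\ge1$, so (R) fails.

### 5.3 Sharpness of the Corrected Theorem

Under Assumption 1, every gap sequence satisfies $0\le g_t\le2L$ and $\sum_t\eta_tg_t<\infty$. Up to finitely many terms, every bounded sequence of this kind occurs.

**THEOREM 6.** *Fix $n\ge2$, $m\ge1$, the function $\psi$, the initial strategy and the step sizes. Let $(\gamma_t)$ be bounded and nonnegative, with $\sum_t\eta_t\gamma_t<\infty$. Then there is a game, decomposable for all $\varepsilon,q>0$, in which (MD-BR) has $g_t=\gamma_t$ for all large $t$.*

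In particular, no choice of step sizes rescues (R). Assumption 1 forces $\eta_t\to0$. If $\lambda_t/t$ is bounded along some subsequence, pass to a further subsequence on which $\eta_t$ is summable, and let $(\gamma_t)$ be its indicator. The game of Theorem 6 then violates (R). In the remaining case, $\lambda_t/t\to\infty$ and (R) holds trivially for every bounded sequence.

## 6 CONCLUSION

In general decomposable games, the exact guarantee for MD against best response is $\sum_tg_t/\lambda_t<\infty$. It gives the rate claimed in [1] on almost all rounds, but it does not give last-iterate convergence. In periodic and convergent perturbed games with the schedules of [1], the claimed rate holds in full. The two results follow from (3) with $u=x^*$ and $u=x_s$, respectively.

Assumption 2 is sufficient, and we do not claim that it is necessary. In particular, we leave open whether the condition $e_t=o(1/(t\log t))$ can be dropped for nonincreasing step sizes. Beretta et al. [3] remove a related logarithm in fixed dimension, for the Euclidean method with a fixed objective and a constant step size.

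## APPENDIX: MISSING PROOFS

**PROOF OF LEMMA 1.** First-order optimality of $x'$, followed by the definition of $D$, gives

$$\eta\langle w,x'-u\rangle\le\langle\nabla\psi(x')-\nabla\psi(x),u-x'\rangle=D(u,x)-D(u,x')-D(x',x). \tag{4}$$

Taking $u=x$ yields

$$\rho\|x-x'\|^2\le D(x,x')+D(x',x)\le\eta\langle w,x-x'\rangle\le\eta\|w\|\,\|x-x'\|.$$

This proves the first claim, and hence $\eta\langle w,x-x'\rangle\le\eta^2\|w\|^2/\rho$. Add the last inequality to (4) and discard $-D(x',x)\le0$. $\square$

**PROOF OF COROLLARY 3.** Put $a_t=\eta_tg_t$. By Theorem 2(a), there are $t_1<t_2<\cdots$ with $\sum_{t\ge t_k}a_t\le2^{-k}$. The weights $\omega_t=\#\{k:t_k\le t\}$ tend to infinity and satisfy $\sum_t\omega_ta_t\le1$.

Let $S=\{t\ge1:\omega_ta_t>1/t\}$. Then $\sum_{t\in S}1/t\le1$, and $ta_t\le1/\omega_t\to0$ outside $S$. Finally, for $s<T$,

$$\frac{|S\cap[1,T]|}{T}\le\frac sT+\sum_{t\in S,\ t>s}\frac1t.$$

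Letting $T\to\infty$ and then $s\to\infty$ shows that $S$ has density zero. $\square$

**PROOF OF THEOREM 5.** We have

$$x_t^\top C_ty_t\ge V_{B_t}(x_t)-\beta_t\ge V_{C_t}(x_t)-2\beta_t.$$

So (1) holds at round $t$ with $2\beta_t$ added on the right, and the $t$-th summand on the right of (3) gains $2\eta_t\beta_t$. These terms are summable, which gives (a) and hence Corollary 3. In the proof of (b), replace $e_s$ by $e_s+\sup_{t\ge s}\eta_t\beta_t$, which is still $o(1/(s\log s))$. $\square$

**PROOF OF THEOREM 6.** Choose an action $i$ with positive probability under $x_0$, and let $z_t$ be its probability under $x_t$. Let $R$ be the matrix with ones in row $i$ and zeros elsewhere. We take $C_t=c_tR$ with $c_t\ge0$. Every pure action other than $i$ is then a Nash policy in every round, and $g_t=c_tz_t$. The vector $C_ty_t$ has norm $c_t$ and does not depend on $y_t$, so the following recursion defines the game in advance of play.

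Choose $t_0$ with $\sum_{t\ge t_0}\eta_t\gamma_t\le\rho z_0^2/4$. Set $c_t=0$ for $t<t_0$, so that $z_{t_0}=z_0$, and set $c_t=\gamma_t/z_t$ for $t\ge t_0$. If $z_s\ge z_0/2$ for $t_0\le s\le t$, then Lemma 1 gives

$$|z_{t+1}-z_0|\le\sum_{s=t_0}^t\frac{\eta_sc_s}{\rho}\le\frac2{\rho z_0}\sum_{s=t_0}^t\eta_s\gamma_s\le\frac{z_0}2.$$

By induction, $z_t\ge z_0/2$ for all $t$, so $(c_t)$ is well defined and bounded. The game is decomposable with $A_t=C_t$ and $\mathcal E_t=0$, and $g_t=\gamma_t$ for $t\ge t_0$. $\square$
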